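\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\diver}{div}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\la}{\lessapprox}
\numberwithin{equation}{section}

\title{A Sharp Regularity Threshold for Polynomial Convergence of\\ Mean-Field Stein Variational Gradient Flow}
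\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field, continuous-time limit of Stein Variational Gradient Descent on the torus, for Riesz and Mat\'ern kernels of order $s$. Chizat, Colombo, Colombo and Fern\'andez-Real proved that near equilibrium the relative entropy decays like $t^{-\gamma/(s-1)}$ for initial densities in $H^\gamma$, provided $\gamma>s-1$. We show that this condition marks a phase transition. In every dimension $d\ge2$ and for every $1<\gamma<s-1$, we construct a target and an initial density, both arbitrarily close to the uniform density in $H^\gamma$, for which the entropy is not $O(t^{-\kappa})$ for any $\kappa>0$. For $\gamma>s-1>d/2$, we show that all such pairs converge at the rate $t^{-\gamma/(s-1)}$. The best guaranteed exponent therefore jumps from $0$ to $1$ at $\gamma=s-1$. Below the threshold, fine oscillations of the density and of the score drive large-scale vortices. These stir the density chaotically and move entropy to scales that the kernel barely detects.
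\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD)~\cite{LW} approximates a probability measure $\pi\propto e^{-V}$ by moving particles along a vector field built from $\nabla V$ and a positive definite kernel. With infinitely many particles and vanishing step size, their density $\rho_t$ solves a nonlocal continuity equation~\cite{LLN}, which is a gradient flow of the relative entropy $\cH(\cdot|\pi)$~\cite{Liu,DNS}.

This paper determines how much regularity is needed, near the uniform density, for the flow to converge at a polynomial rate. We work on $\T^d$, with kernels whose Fourier coefficients decay like $|\xi|^{-2s}$.

\paragraph{What is known: fast rates for regular data} The flow satisfies
\begin{equation}\label{eq:diss}
\frac{d}{dt}\cH(\rho_t|\pi)=-I_s(\rho_t|\pi),
\end{equation}
where $I_s$ is the kernel Stein discrepancy. This bounds the time average of $I_s$ by $O(1/t)$ whenever the initial entropy is finite. For $s>1$, last-iterate rates in a strong norm were obtained by Chizat, Colombo, Colombo and Fern\'andez-Real~\cite[Theorem~2.2]{CCCF}. If $\bar\rho\in H^\gamma$, $V\in H^{\gamma+s}$ and $\cH(\bar\rho|\pi)$ is small, they prove
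\begin{equation}\label{eq:known}
\cH(\rho_t|\pi)\lesssim t^{-\frac{\gamma}{s-1}},\qquad\text{provided }\gamma>\max\{d/2,\,s-1\}.
\end{equation}
They also indicate that $V\in H^{\gamma+\eps}$ suffices for integer exponents~\cite[Remark~2.4]{CCCF}.

\paragraph{What is not known: kernels smoother than the data} The condition $\gamma>s-1$ says that the exponent in~\eqref{eq:known} exceeds $1$. It fails as soon as the kernel is smooth enough relative to the data. The linearization at the uniform target gives no reason for it, since there the rate $t^{-\gamma/(s-1)}$ holds for every $\gamma>0$. One might thus expect an overly smooth kernel to cost only a smaller exponent. This leads to the question:
\begin{center}
\emph{Does mean-field SVGD still converge polynomially near equilibrium when $\gamma<s-1$?}
\end{center}

\paragraph{Main results} The answer is no. For $d\ge 2$ and $1<\gamma<s-1$, Theorem~\ref{thm:slow} gives one target and one initial density, arbitrarily close to uniform in $H^\gamma$, such that
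\[
\limsup_{t\to\infty}t^\kappa\,\cH(\rho_t|\pi)=\infty\qquad\text{for every }\kappa>0.
\]
Theorem~\ref{thm:fast} is the converse. For $\gamma>s-1>d/2$, the rate~\eqref{eq:known} holds for all pairs close to uniform in $H^\gamma$, with no extra derivatives on $V$ and no restriction to integer exponents.

For the choice of kernel, this means that increasing $s$ degrades the guarantee gradually until $s=\gamma+1$. Beyond that value no polynomial guarantee survives, however accurate the initialization.

\paragraph{Related work} Weak convergence of the flow was studied in~\cite{LLN,Korba}. Exponential convergence holds for suitable kernels with a Coulomb singularity~\cite{CSW}. Bounds for averaged iterates, including finite-particle and discrete-time versions, appear in~\cite{BBG,BBK,TdH1,LGLN}. Last-iterate bounds are available after adding noise~\cite{BK} or adapting the kernel to the target~\cite{TdH2}. For Wasserstein gradient flows of kernel discrepancies, \cite{KMD} proves local rates, and \cite{RSW} rules out rates that are uniform over initial data far from the target. Our obstruction concerns a single solution starting near equilibrium.

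The proof of Theorem~\ref{thm:fast} follows the \L{}ojasiewicz scheme of~\cite{KMD,CCCF}. The proof of Theorem~\ref{thm:slow} borrows Aref's blinking vortices~\cite{Aref} and the horseshoes of linked twist maps~\cite{Dev}. The forcing of low frequencies by two high-frequency waves is familiar from norm inflation in fluid equations~\cite{BP}. To our knowledge, it has not been observed before that SVGD can generate such stirring by itself.

\paragraph{Organization} Section~\ref{sec:results} states the results and describes the mechanism. Section~\ref{sec:proof} contains the proofs, apart from auxiliary lemmas that are proved in the appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{Setting and main results}\label{sec:results}

\subsection{Setting}
Let $\T^d=\R^d/\Z^d$ with $d\ge2$. Fix $\mu\ge0$, and let $\cK=(\mu-\Delta)^{-s}$, with convolution kernel $K$. For $\mu=0$, we let $\cK$ annihilate constants, and $K$ is the Riesz kernel of~\cite{CCCF}. For $\mu>0$, it is a periodic Mat\'ern kernel. Constants may always depend on $d,s,\mu$. With $\pi=e^{-V}/\int e^{-V}$ and $\sigma=\rho-\pi$, the flow is
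\begin{equation}\label{eq:SVGF}
\partial_t\rho+\diver(\rho v)=0,\qquad v=-\cK(\nabla\rho+\rho\nabla V)=-\cK(\nabla\sigma+\sigma\nabla V),\qquad \rho_0=\bar\rho .
\end{equation}
In~\eqref{eq:diss} we have $I_s=\int\cK^{-1}v\cdot v\approx\|v\|_{H^s}^2$. We write
\[
a:=2s-2,\qquad \|\cdot\|_q:=\|\cdot\|_{L^q},\qquad D_t:=\partial_t+v\cdot\nabla,
\]
and we often use the comparison~\cite[Lemma~4.1]{CCCF}
\begin{equation}\label{eq:compare}
\frac{\|\sigma\|_2^2}{2\max\{\|\rho\|_\infty,\|\pi\|_\infty\}}\le\cH(\rho|\pi)\le\frac{\|\sigma\|_2^2}{\min\pi}.
\end{equation}

\begin{lem}\label{lem:wp}
Let $s>\frac d2+1$ and $\gamma>\frac d2$. For $V\in H^\gamma$ and a positive probability density $\bar\rho\in H^\gamma$, equation~\eqref{eq:SVGF} has a unique solution in $C([0,\infty);H^\gamma)$. It is positive and satisfies~\eqref{eq:diss}. For each $T$, the entropy $\cH(\rho_T|\pi)$ depends continuously on $(V,\bar\rho)\in H^\gamma\times H^\gamma$.
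\end{lem}

The proof is in Appendix~\ref{app:aux}. The condition $s>\frac d2+1$ is exactly the one under which the interval $\frac d2<\gamma<s-1$, left open by~\eqref{eq:known}, is nonempty.

\subsection{Statement of the main results}

\begin{thm}[No polynomial rate below the threshold]\label{thm:slow}
Let $d\ge2$, $s>2$ and $1<\gamma\le\alpha$, with
\[
\alpha+\gamma<2s-2 .
\]
For every $\eta>0$ there are a potential $V$ and a positive probability density $\bar\rho$ with
$\|V\|_{H^\alpha}+\|\bar\rho-1\|_{H^\gamma}\le\eta$,
and a solution $\rho\in C([0,\infty);H^\gamma(\T^d))$ of~\eqref{eq:SVGF}, such that
\begin{equation}\label{eq:slow}
\limsup_{t\to\infty}\,t^\kappa\,\cH(\rho_t|\pi)=\infty\qquad\forall\kappa>0 .
\end{equation}
In particular, one may take $\alpha=\gamma$ for any $\gamma\in(1,s-1)$.
\end{thm}

The functions $V$, $\bar\rho$ and $\rho_t$ depend only on $(x_1,x_2)$. By Lemma~\ref{lem:wp}, the solution is unique among such functions, and it is unique without this restriction when $\gamma>d/2$.

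\begin{thm}[Polynomial convergence above the threshold]\label{thm:fast}
Let $d\ge2$ and $\gamma>s-1>\frac d2$. There are $\eta,C>0$ such that, if $\|V\|_{H^\gamma}+\|\bar\rho-1\|_{H^\gamma}\le\eta$, then
\begin{equation}\label{eq:fast}
\cH(\rho_t|\pi)\le\Big(\cH(\bar\rho|\pi)^{-\frac{s-1}{\gamma}}+\frac tC\Big)^{-\frac{\gamma}{s-1}}\qquad\forall t\ge0.
\end{equation}
\end{thm}

\begin{rmk}[Other norms]
By~\eqref{eq:compare}, property~\eqref{eq:slow} also holds for $\|\rho_t-\pi\|_2^2$. Since the entropy is monotone, selecting the best iterate does not improve its decay. For small $\eta$, Lemma~\ref{lem:loj} below shows that $\sup_t\|\rho_t\|_{H^\beta}=\infty$ for every $\beta>0$.
\end{rmk}

\begin{rmk}[Smoother targets]
If $\frac d2<\gamma<\frac s2-1$, we may take $\alpha=\gamma+s$. The example then meets every hypothesis of~\cite[Theorem~2.2]{CCCF} except $\gamma>s-1$.
\end{rmk}

\begin{rmk}[High dimension]
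The order $s=(d+1)/2$ is that of the periodized Laplace kernel, and is the choice suggested in~\cite{CCCF} for practical use. Theorem~\ref{thm:slow} applies to it when $d\ge4$. Since the examples depend on two variables, they can be taken in $C^n$ for any $n<(d-3)/2$. A fixed number of derivatives therefore guarantees no polynomial rate once the dimension is large.
\end{rmk}

\subsection{Link with chaotic advection and ideas of the proof}

Suppose that, near one point, $\sigma$ and $V$ oscillate at a common frequency $M$, with $L^2$-norms $\eps$ and $\vt$. The force $-\sigma\nabla V$ then exerts a torque of size $\eps\vt$, which $\cK$ turns into a vortex of unit spatial size. The oscillation of $\sigma$ is damped after a time $M^a$, so the vortex turns through an angle of order $\eps\vt M^a$. With $\eps\ll M^{-\gamma}$ and $\vt\ll M^{-\alpha}$, this angle can be of order one exactly when $\alpha+\gamma<a$.

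Different frequencies are damped at different times. As a function of time, the torque is therefore governed by a Laplace transform of the initial spectrum, and we can prescribe it approximately. We place two such vortices at points fixed by a symmetry and make them act alternately, about $\log M$ times.

The resulting flow has a horseshoe. It contracts certain curves by an arbitrarily large power of $M$, while the area that these curves fill is only a small negative power of $M$. A weak additional oscillation along the curves is compressed to a very fine scale, where it survives for an arbitrarily large power of $M$. The perturbed solution is smooth and eventually converges fast, so the construction can be repeated on top of it. Theorem~\ref{thm:slow} follows by passing to the limit.

\section{Proof of the main results}\label{sec:proof}

We use Besov spaces, radial Littlewood--Paley blocks $\Delta_j$ and Bony's decomposition as in~\cite[Chapter~2]{BCD}.

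\subsection{Basic estimates and convergence above the threshold}

\begin{lem}\label{lem:loj}
Let $\gamma>d/2$, let $\|V\|_{H^\gamma}$ be small enough, and let $\beta>0$. If $\|\sigma\|_{B^\beta_{2,\infty}}\le E$, then $I_s(\rho|\pi)\gtrsim_{\beta,E}\cH(\rho|\pi)^{1+(s-1)/\beta}$.
\end{lem}
\begin{proof}
Since $\nabla V\in L^p$ for some $p>d$, we have $\|\sigma\nabla V\|_{H^{-1}}\lesssim\|V\|_{H^\gamma}\|\sigma\|_2$. Split the zero-mean function $\sigma$ at frequency $N$. On low frequencies write $\nabla\sigma=(\nabla\sigma+\sigma\nabla V)-\sigma\nabla V$. This gives
\[
\|\sigma\|_2\lesssim N^{s-1}I_s^{1/2}+\|V\|_{H^\gamma}\|\sigma\|_2+C_\beta EN^{-\beta}\qquad\forall N>0 .
\]
Absorb the middle term, optimize in $N$, and use~\eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Set $f=\rho-1$, and suppose that $\|f_t\|_{B^\gamma_{2,\infty}}\le E\le1$ on $[0,T]$. Lemma~\ref{lem:loj} and~\eqref{eq:diss} give~\eqref{eq:fast} on $[0,T]$. Since $H^s\subset C^1$ and $\gamma>s-1$, they also give
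\[
\int_0^T\|\nabla v\|_\infty\,dt\lesssim\int_0^TI_s^{1/2}dt\lesssim-\int_0^T\cH^{-\frac12-\frac{s-1}{2\gamma}}\,\frac{d\cH}{dt}\,dt\lesssim\eta^{1-\frac{s-1}\gamma}.
\]
The equation for $f$ is
\[
D_tf-\Delta\cK f=\diver\cK(\rho\nabla V)-f\diver v .
\]
We have $\|\rho\nabla V\|_{H^{\gamma-1}}\lesssim\eta$, and hence $\|\nabla v\|_{B^{\gamma+a}_{2,\infty}}\lesssim E+\eta$. Bony's decomposition yields
\[
\|[\Delta_j,v\cdot\nabla]f\|_2+\|\Delta_j(f\diver v)\|_2\lesssim2^{-j\gamma}\|\nabla v\|_\infty\|f\|_{B^\gamma_{2,\infty}}+2^{-j(\gamma+a)}\|f\|_\infty\|\nabla v\|_{B^{\gamma+a}_{2,\infty}} .
\]
The first term on the right bounds the interactions in which $v$ has much lower frequency than $f$, and the second bounds all others. The energy estimate for $\Delta_jf$ is therefore
\[
\frac d{dt}\|\Delta_jf\|_2+c2^{-aj}\|\Delta_jf\|_2\lesssim2^{-j\gamma}E\|\nabla v\|_\infty+2^{-j(\gamma+a)}(\eta+E^2).
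\]
Integrating, we get $\|f_t\|_{B^\gamma_{2,\infty}}\le C_0(\eta+E^2+E\eta^{1-(s-1)/\gamma})$ on $[0,T]$, with $C_0$ independent of $T$. For $E=4C_0\eta$ and small $\eta$, this is at most $E/2$. By continuity the assumed bound holds for all times.
\end{proof}

\subsection{Vortices, horseshoes and damped transport}\label{sec:tools}

From now on $d=2$ and $s>2$. Let $J$ be the rotation by a right angle. It fixes $p_1=(0,0)$ and $p_2=(\frac12,\frac12)$ in $\T^2$. A function is \emph{symmetric} if $f(Jx)=f(x)$, and a vector field is symmetric if $u(Jx)=Ju(x)$. By uniqueness, \eqref{eq:SVGF} preserves symmetry. A symmetric $C^1$ field has zero mean and satisfies
\[
u(p_l)=0,\qquad\nabla u(p_l)=\tfrac12\diver u(p_l)\,\mathrm{Id}+\omega_l(u)J,\qquad l=1,2,
\]
which defines $\omega_l(u)$. Let $\cX\subset C^1$ be the space of symmetric $H^s$ fields, with inner product $\langle u,u'\rangle=\int\cK^{-1}u\cdot u'$.

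Fix a smooth, positive, symmetric probability density $m$. Set
\[
\diver_mu:=m^{-1}\diver(mu),\qquad\cX_m:=\{u\in\cX:\diver_mu=0\}.
\]
The \emph{vortex} $u_l\in\cX_m$ is defined by $\langle u_l,u\rangle=\omega_l(u)$ for all $u\in\cX_m$. We denote its flow by $\Phi^l_t$. We have $mu_l=J\nabla\Psi_l$ for a $C^2$ stream function $\Psi_l$. Each nonconstant periodic orbit of $u_l$ thus lies in an annulus of periodic orbits, whose period is a $C^1$ function of $\Psi_l$. The orbit is \emph{twisting} if the derivative of the period does not vanish on it.

We call $m$ \emph{linked} if a twisting orbit of $u_1$ crosses a twisting orbit of $u_2$ transversally. In that case $u_1,u_2$ are independent, so the matrix $G_{ll'}=\omega_l(u_{l'})=\langle u_l,u_{l'}\rangle$ is positive definite. The next three lemmas are proved in Appendix~\ref{app:stir}.

\begin{lem}\label{lem:linked}
\emph{(i)} The uniform density is linked.
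\emph{(ii)} Let $m$ be linked, and let $W$ be smooth and symmetric. If $\|W\|_\infty$ and the norm of $u\mapsto u\cdot\nabla W$ from $\cX$ to $H^{s-1}$ are small enough, then $me^{-W}/\int me^{-W}$ is linked.
\end{lem}

Let $m$ be linked, and let $z$ be a crossing point. Take affine coordinates $(\sx,\sy)$ centered at $z$ in which $u_1(z)=(1,0)$ and $u_2(z)=(0,1)$, and let $R=[-r,r]^2$. A \emph{horizontal graph} is the graph of a $1$-Lipschitz $C^1$ function from $[-r,r]$ to itself, parametrized by $\sx$. \emph{Vertical graphs} are defined by exchanging the coordinates. Since $u_1$ is odd and $u_1(z)\neq0$, we have $z\ne-z$. The four rotated copies of $2R$ are therefore disjoint for small $r$.

\begin{lem}[Horseshoe]\label{lem:horse}
For small $r$ there is $C_*>1$ such that the following holds for all large $A$. Let $F$ be a diffeomorphism sufficiently $C^1$-close to $\Phi^1_{-A}$. Then every vertical graph contains $\lceil A/C_*\rceil$ disjoint arcs, depending continuously on the graph, each of which is mapped by $F$ onto a horizontal graph. The induced map between parameters has derivative of modulus in $[A/C_*,C_*A]$. The same holds for $\Phi^2_{-A}$, with the two directions exchanged.
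\end{lem}

Given $A>0$, $b>1$ and an integer $n_*\ge1$, define the ideal torques
\begin{equation}\label{eq:ideal}
\bar\tau_1(t)=\frac{2A}{t\log b}\sum_{n=0}^{n_*-1}\mathbf 1_{[b^n,b^{n+1/2})}(t),\qquad
\bar\tau_2(t)=\frac{2A}{t\log b}\sum_{n=0}^{n_*-1}\mathbf 1_{[b^{n+1/2},b^{n+1})}(t).
\end{equation}
The field $\bar\tau_1u_1+\bar\tau_2u_2$ applies $\Phi^1_A$ and $\Phi^2_A$ alternately, $n_*$ times each.

\begin{lem}[Prescribing the torques]\label{lem:control}
Given $G,A,b$ and $\eta_1>0$, there is $\eta_2>0$ with the following property. For each $n_*$ there are smooth complex functions $\cC_1,\cC_2$ on $(0,\infty)$ such that, with
$Z_l(t):=\int_0^\infty e^{-\lambda t}\cC_l(\lambda)\,d\lambda/\lambda$:
\begin{itemize}
\item[(i)] $\cC_l$ is supported in $[b^{-n_*}/C,C]$, $|(\lambda\partial_\lambda)^j\cC_l|\le C_j$ for all $j$, and $\int_0^\infty|Z_l|\le Cn_*$. These constants do not depend on $n_*$.
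\item[(ii)] Let $\mathcal I\subset(0,\infty)$ be a compact interval containing $[1,b^{n_*}]$. Let $\phi,\tau:\mathcal I\to\R^2$, with $\phi$ of class $C^1$ and zero at the left endpoint, satisfy
\[
\int_{\mathcal I}\Big(|\dot\phi-G\tau|+\sum_l\big|\tau_l-\operatorname{Im}(e^{-4i\phi_l}Z_l)\big|\Big)dt\le\eta_2 .
\]
Then $|\tau-\bar\tau|$ has integral at most $\eta_1$ on each $[b^n,b^{n+1}]$, $0\le n<n_*$, and on $\mathcal I\setminus[1,b^{n_*}]$.
\end{itemize}
\end{lem}

Finally, we introduce the linearized operators at $m$:
\[
Qk:=-\cK(m\nabla k),\qquad Lk:=\diver_mQk+\int mk .
\]
For symmetric $k$ and $u\in\cX$, integration by parts gives
\begin{equation}\label{eq:adj}
\langle Qk,u\rangle=\int mk\diver_mu .
\end{equation}
The operator $L$ is a classical elliptic pseudodifferential operator with principal symbol $m(x)|\xi|^{-a}$. It is self-adjoint and nonnegative on $L^2(m)$. It is also injective: $Qk=0$ forces $m\nabla k$ to be constant, hence zero, because $\nabla k$ has zero mean. So $L^{-1}$ has order $a$, and $QL^{-1}$ has order $-1$.

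Let $(P_j)_{j\ge0}$ be a smooth dyadic partition of unity applied to $L^{-1/a}$, and let $S_N=\sum_{2^j\le N}P_j$. These blocks characterize the usual Sobolev and Besov norms. This fact and the next lemma are treated in Appendix~\ref{app:aux}.

\begin{lem}[Damped transport]\label{lem:damp}
Let $v$ be a smooth field on $[t',t'']\times\T^2$ whose flow maps have Jacobians between two positive constants. Let $D_tk+Lk=F$, and let $B=B^\beta_{\infty,1}$ with $0<\beta<1$. Then, with constants independent of $j$ and of the time interval,
\begin{align}
2^{-aj}\int\|P_jk\|_2\,dt&\lesssim\|k(t')\|_2+\int\big(\|v\|_{C^1}\|k\|_2+\|P_jF\|_2\big)dt,\label{eq:d2}\\
\sup_t\|k\|_B+\int\|Lk\|_B\,dt&\lesssim\|k(t')\|_B+\int\big(\|v\|_{C^1}\|k\|_B+\|F\|_B\big)dt.\label{eq:dinf}
\end{align}
Moreover, for any $v$ and $k$,
\begin{equation}\label{eq:comm}
\|\nabla[v\cdot\nabla,S_N]k\|_2\lesssim N\|v\|_{C^1}\|k\|_2 .
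\end{equation}
\end{lem}

\subsection{Delaying a convergent solution}

Call a pair $(m,\bar\rho^\circ)$ of smooth, positive, symmetric probability densities \emph{admissible} if $m$ is linked and the solution $\rho^\circ$ with target $m$ and initial datum $\bar\rho^\circ$ satisfies $\|\rho^\circ_t-m\|_{C^n}=O(t^{-n})$ for every $n$. By Lemma~\ref{lem:linked}, the pair $(1,1)$ is admissible.

\begin{prop}\label{prop:step}
Let $s,\alpha,\gamma$ be as in Theorem~\ref{thm:slow}. Let $(m,\bar\rho^\circ)$ be admissible, $\kappa\in(0,\frac12]$ and $\eta_0>0$. There are an admissible pair $(\pi,\bar\rho)$, with $\pi\propto me^{-W}$, and a time $T\ge1/\eta_0$ such that
\[
\|W\|_{H^\alpha}+\|\bar\rho-\bar\rho^\circ\|_{H^\gamma}\le\eta_0,\qquad\cH(\rho_T|\pi)>T^{-\kappa}.
\]
\end{prop}

\begin{proof}
\textbf{Step 0: (Parameters and data).} Choose $\gamma'$ with $\gamma<\gamma'<\min\{a/2,a-\alpha\}$, and set $\alpha'=a-\gamma'$. Fix $\nu>0$ with
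\[
10\nu\le\min\Big\{\gamma'-1,\ \frac{\alpha'-\gamma'}2,\ \frac{s-2}6,\ \frac12\Big\},\qquad4\nu\gamma\le\gamma'-\gamma .
\]
For a large parameter $M$, put $\eps=M^{-\gamma'}$ and $\vt=M^{-\alpha'}$. Then $H^s\subset C^{1,10\nu}$ and
\begin{equation}\label{eq:par}
\eps\vt=M^{-a},\qquad M\eps\le M^{-10\nu},\qquad\vt\le M^{1-s}=\sqrt{\eps\vt}\le\eps M^{-10\nu}.
\end{equation}

We use one more exponent $\delta>0$. The notation $X\la Y$ means $X\le CM^{c\delta}Y$, where $C$ is independent of $M$ and $c$ depends only on $s,\alpha,\gamma$. We fix $\delta$ so small that the finitely many losses $c\delta$ below are less than $\min\{\nu,\alpha'-\alpha\}/10$. A quantity bounded by $C_nM^{-n}$ for every $n$ is written $O(M^{-\infty})$.

Take $r$ and $C_*$ from Lemma~\ref{lem:horse}. Set $b=C_*^4$ and $\Theta=a+2+a/\kappa$, and fix a large $A\ge C_*b^{\Theta/(2\delta)}$. Fix a small $\eta_1$, depending only on $m$, $r$ and $A$, to be specified in Step~4. Apply Lemma~\ref{lem:control} with $n_*=\lfloor\delta\log M/\log b\rfloor$. Then
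\begin{equation}\label{eq:nstar}
C_*^{4n_*}=b^{n_*}\le M^\delta,\qquad(C_*/A)^{2n_*}\lesssim M^{-\Theta}.
\end{equation}
The parameter $M$ is chosen last.

Write $\xi=|\xi|(\cos\theta,\sin\theta)$ for the Fourier variable on $\R^2$, normalized so that $-\Delta$ has symbol $|\xi|^2$. Let $\chi$ be a cutoff equal to $1$ on $[M^{1-\delta},M^{1+\delta}]$, supported in $[M^{1-\delta}/2,2M^{1+\delta}]$, and uniformly smooth in the logarithm of its argument. Let $W_l$ and $g_l(t,\phi)$ be the periodizations, centered at $p_l$, of the real functions with Fourier transforms
\[
\frac{\vt\chi(|\xi|)}{|\xi|}\cos4\theta\qquad\text{and}\qquad
\frac{c_l^*\eps}{|\xi|}\,e^{-m(p_l)t|\xi|^{-a}}\operatorname{Re}\Big(\cC_l\big(m(p_l)M^a|\xi|^{-a}\big)e^{4i(\theta-\phi)}\Big).
\]
The second is supported where $\chi=1$. We read $x-p_l$ in the unit square centered at $p_l$. Summing over dyadic frequencies shows that, uniformly in $t\ge0$ and $\phi$,
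\begin{equation}\label{eq:bump}
\vt^{-1}|\nabla^nW_l|+\eps^{-1}|\nabla^ng_l|\le C_{n,n'}M^{(1+\delta)(1+n)}\big(1+M^{1-\delta}|x-p_l|\big)^{-n'}\qquad\forall n,n' .
\end{equation}
The same bound holds with $M^{a(1-\delta)}(-\Delta)^{-a/2}g_l$ in place of $g_l$.

The operator $Jx\cdot\nabla$ acts as $\partial_\theta$ on Fourier transforms. Plancherel's identity and the substitution $\lambda=m(p_l)M^a|\xi|^{-a}$ therefore show that, for a suitable real constant $c_l^*$ depending only on $a$ and $m(p_l)$,
\begin{equation}\label{eq:planch}
-m(p_l)\int g_l(t,\phi)\,J(x-p_l)\cdot\nabla W_l=M^{-a}\operatorname{Im}\big(e^{-4i\phi}Z_l(t/M^a)\big)+O(M^{-\infty}).
\end{equation}

The oscillation to be compressed has frequency $M'=M^{1+3\nu}$. With a smooth cutoff $\chi_R$ equal to $1$ on $R$ and supported in $2R$, it is
\[
h:=\eps M^{-\nu}\sum_{n=0}^3\big(\chi_R\cos(2\pi M'\sx)\big)\circ J^n .
\]
It satisfies $\|h\|_{H^n}\lesssim_n\eps M^{-\nu}(M')^n$ for every real $n$.

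Set $W=W_1+W_2$, and write the new target as $\pi=me^{-W}/\int me^{-W}=m(1+\zeta)$. Let $v^\circ$ and $X^\circ_t$ be the velocity and the flow of $\rho^\circ$. By admissibility, $X^\circ_t$ converges in every $C^n$, faster than any power of $t$, to a diffeomorphism $X^\circ_\infty$. This map commutes with $J$ and pushes $\bar\rho^\circ$ to $m$. Define
\[
f:=\zeta+g_1(0,0)+g_2(0,0)+h-c_M,\qquad\bar\rho:=\bar\rho^\circ\,(1+f\circ X^\circ_\infty),
\]
where the constant $c_M=O(M^{-\infty})$ is chosen so that $\int mf=0$. By~\eqref{eq:par} and~\eqref{eq:bump},
\begin{equation}\label{eq:f}
\|f\|_2\la\eps,\qquad\|f\|_{H^{-1}}\la\eps M^{-10\nu},\qquad\|f\|_{H^1}\la M^{-8\nu},\qquad\|f\|_\infty\la M^{-10\nu}.
\end{equation}
Also $\|W\|_{H^\alpha}\la M^{\alpha-\alpha'}$ and $\|f\|_{H^\gamma}\la\eps(M')^\gamma\le M^{-\nu}$. For large $M$, therefore, $\bar\rho$ is a smooth, positive, symmetric probability density, and the perturbation has size at most $\eta_0$.

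Let $\rho$ be the new solution and $v$ its velocity. Put $k=(\rho-\pi)/m$, $\cR k=-\cK(mk\nabla W)$ and $\psi=\diver_mv$. Then
\begin{gather}
v=Qk+\cR k,\qquad\psi=Lk+\diver_m\cR k,\qquad D_t\log(\rho/m)=-\psi,\label{eq:v}\\
D_tk+Lk=-\diver_m\cR k-\cN,\qquad\cN:=v\cdot\nabla\zeta+(\zeta+k)\psi .\label{eq:k}
\end{gather}
A symmetric field $u$ vanishes at $p_l$, so~\eqref{eq:bump} gives $\|u\cdot\nabla W\|_2\la\vt\|u\|_{C^1}$. For $s'<a$ we have $H^{2s-s'}\subset C^1$. Duality against symmetric fields then yields, for every symmetric function $k'$,
\begin{equation}\label{eq:R}
\|\cR k'\|_{H^{s'}}\la\vt\|k'\|_2\qquad(s\le s'<a).
\end{equation}
In the same way,
\begin{equation}\label{eq:N}
\|\cN\|_2\la\vt\|v\|_{C^1}+\|k\|_2\|\psi\|_\infty .
\end{equation}
We follow the solution through three intervals, separated by $t_0=M^\nu$ and $t_1=M^{a+2\delta}$.

\smallskip\noindent\textbf{Step 1: (Early times).} We claim that $\rho\approx1$ on $[0,t_0]$, that $\int_0^{t_0}\|v\|_{C^1}dt\lesssim1$, and that
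\begin{equation}\label{eq:early}
\Big\|k(t_0)-\sum_lg_l(0,0)-h\Big\|_2\la\eps M^{-9\nu},\qquad\|k(t_0)\|_\infty\la M^{-10\nu}.
\end{equation}
Let $\tilde\rho_t=\rho^\circ_t\,\big(1+f\circ X^\circ_\infty\circ(X^\circ_t)^{-1}\big)$ be the transport of $\bar\rho$ by $v^\circ$, and let $\varrho=\rho-\tilde\rho$. Then
\[
v-v^\circ=Q(\varrho/m)-\cK(\varrho\nabla W)+w_0,\qquad w_0:=Q\big((\tilde\rho-\rho^\circ)/m\big)-\cK(\tilde\rho\nabla W).
\]
Since $L^1\subset H^{-s}$ and $s>2$,
\[
\|w_0\|_{H^s}\lesssim\|f\|_{H^{-1}}+\|W\|_2+\|f\|_2\|\nabla W\|_2\la\eps M^{-10\nu},\qquad\|v-v^\circ\|_{C^1}\lesssim\|\varrho\|_2+\|w_0\|_{H^s}.
\]
Test $\partial_t\varrho+\diver(\varrho v)+\diver(\tilde\rho(v-v^\circ))=0$ against $\varrho/m$, writing $\tilde\rho=m+(\tilde\rho-m)$. The term $\diver(mQ(\varrho/m))$ is dissipative by~\eqref{eq:adj}. Hence
\[
\frac d{dt}\|\varrho\|_{L^2(1/m)}\lesssim\big(\|v\|_{C^1}+\|\tilde\rho-m\|_{H^1}+\|\nabla W\|_2\big)\|\varrho\|_2+\|w_0\|_{H^s}.
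\]
As long as $\|\varrho\|_2\le\eps$, the coefficient has bounded integral on $[0,t_0]$, by admissibility and~\eqref{eq:f}. Gr\"onwall's lemma gives $\|\varrho\|_2\la\eps M^{-9\nu}$ on the whole interval. Since $\tilde\rho_{t_0}=m(1+f)+O(M^{-\infty})$, the first bound in~\eqref{eq:early} follows.

We also obtain $\int_0^{t_0}\|v-v^\circ\|_{C^1}dt\le\eps$. The two flows thus differ by $O(\eps)$, and so do the integrals of the two divergences along their trajectories. Therefore $\|\rho_t-\rho^\circ_t\|_\infty\lesssim\|f\|_\infty+\eps$ on $[0,t_0]$, which proves the remaining claims.

\smallskip\noindent\textbf{Step 2: (Reduction to two vortices).} On $[t_0,t_1]$ define
\[
\tau_l:=-\int mk\,J(x-p_l)\cdot\nabla W_l,\qquad\phi_l(t):=\int_{t_0}^t\omega_l(v),\qquad w:=v-\tau_1u_1-\tau_2u_2 .
\]
We work on the largest interval $[t_0,t]\subset[t_0,t_1]$ on which
\begin{equation}\label{eq:boot}
\int\|\psi\|_\infty\,dt\le1,\qquad\int\|v\|_{C^1}dt\le M^\delta .
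\end{equation}
There, \eqref{eq:v} shows that $\rho$ and the Jacobians of the flow are bounded above and below. Monotonicity of the entropy and~\eqref{eq:compare} give $\|k\|_2\la\eps$, and hence $|\tau_l|\la M^{-a}$.

\emph{The compressible part of $v$ is small.} Fix $s'$ with $\max\{a-1,(a+s)/2\}\le s'<a$. By~\eqref{eq:R}, $\|\cR k\|_{H^{s'}}\la M^{-a}$. For symmetric $u$, \eqref{eq:bump} gives
\[
\Big|\int m\,\partial_tk\;u\cdot\nabla W\Big|=\Big|\int\rho\,v\cdot\nabla(u\cdot\nabla W)\Big|\la\vt M^{-1}\|v\|_{C^1}\|u\|_{C^1},
\]
so $\|\partial_t\cR k\|_{H^{s'}}\la\vt M^{-1}\|v\|_{C^1}$. Set
\[
q:=L^{-1}S_{M^{1/3}}\diver_m\cR k,\qquad E:=(1-S_{M^{1/3}})\diver_m\cR k,\qquad\tilde k:=k+q .
\]
The map $\cR k\mapsto q$ has norm $O(M)$ from $H^{s'}$ to $H^1$, and $(s'-s)/3\ge10\nu$. Thus
\[
\|q\|_{H^1}\la\vt,\qquad\|D_tq\|_2\la\vt\|v\|_{C^1},\qquad\|E\|_{H^{s-1}}\la M^{-a-10\nu}.
\]
We have $\psi=L\tilde k+E$ and $D_t\tilde k+L\tilde k=D_tq-E-\cN$. Estimates~\eqref{eq:d2}, \eqref{eq:N} and~\eqref{eq:boot} yield
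\[
2^{-aj}\int\|P_j\tilde k\|_2\,dt\la\eps+2^{-j(s-1)}M^{-10\nu}.
\]
For $2^j\ge M$ we bound the left-hand side instead by $2^{-aj}t_1\sup_t\|\tilde k\|_2\la(M/2^j)^a\eps$. Multiplying by $2^j$ and summing, we find $\int\|\psi\|_{B^1_{2,1}}dt\la M\eps+M^{-10\nu}$. In two dimensions $B^1_{2,1}\subset L^\infty$, so
\begin{equation}\label{eq:psi}
\int\big(\|\psi\|_\infty+\|QL^{-1}\psi\|_{C^1}\big)dt\la M^{-10\nu},\qquad\int\|\cN\|_2\,dt\la\eps M^{-10\nu}.
\end{equation}

\emph{The incompressible part of $v$.} The field $v-QL^{-1}\psi$ belongs to $\cX_m$. Every $u\in\cX_m$ has $\diver u(p_l)=0$, and hence
\begin{equation}\label{eq:taylor}
u(x)=\omega_l(u)J(x-p_l)+O\big(|x-p_l|^{1+10\nu}\|u\|_{H^s}\big).
\end{equation}
For such $u$, \eqref{eq:adj} gives $\langle v-QL^{-1}\psi,u\rangle=-\int mk\,u\cdot\nabla W$. By~\eqref{eq:taylor} and~\eqref{eq:bump}, this differs from $\sum_l\tau_l\langle u_l,u\rangle$ by $\la M^{-a-10\nu}\|u\|_{H^s}$. Together with~\eqref{eq:psi}, we obtain
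\begin{equation}\label{eq:w}
\int\|w\|_{C^1}dt\la M^{-10\nu},\qquad\text{and so}\qquad\int|\dot\phi-G\tau|\,dt\la M^{-10\nu}.
\end{equation}

\emph{The torques.} Let $g=\sum_lg_l(t,\phi_l(t))$. Each summand is rotated about $p_l$ with angular velocity $\omega_l(v)$ and damped by $m(p_l)(-\Delta)^{-a/2}$. Up to a periodization error that is $O(M^{-\infty})$ in $L^1_tL^2_x$,
\[
D_tg+Lg=\sum_l\big(v-\omega_l(v)J(x-p_l)\big)\cdot\nabla g_l+\sum_l\big(L-m(p_l)(-\Delta)^{-a/2}\big)g_l .
\]
By~\eqref{eq:bump} and~\eqref{eq:taylor}, the first sum has $L^2$-norm $\la\eps(\|w\|_{C^1}+M^{-10\nu}|\tau|)$. The second has $L^2$-norm $\la\eps M^{-a-1}$, because $L-m(-\Delta)^{-a/2}$ has order $-a-1$ and $m$ is Lipschitz. Hence $\int\|D_tg+Lg\|_2\,dt\la\eps M^{-10\nu}$.

For $e=k-g$, equations~\eqref{eq:k} and~\eqref{eq:adj} give
\[
\frac12\frac d{dt}\int me^2\le-\langle Qe,Qe+\cR k\rangle+C\|\psi\|_\infty\|e\|_2^2+C\|e\|_2\,\|\cN+D_tg+Lg\|_2 .
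\]
The first term on the right is at most $C\|\cR k\|^2_{H^s}$, whose time integral is $\la M^{-a}\le\eps^2M^{-20\nu}$. By~\eqref{eq:early} and $\|g_l(t_0,0)-g_l(0,0)\|_2\la t_0M^{-a}\eps$, we have $\|e(t_0)\|_2\la\eps M^{-\nu}$. It follows that
\begin{equation}\label{eq:e}
\sup_t\|k-g\|_2\la\eps M^{-\nu}.
\end{equation}
In the definition of $\tau_l$, replace $k$ by $g$ and then $m$ by $m(p_l)$. By~\eqref{eq:planch},
\begin{equation}\label{eq:tau}
\big|\tau_l-M^{-a}\operatorname{Im}\big(e^{-4i\phi_l}Z_l(t/M^a)\big)\big|\la M^{-a-\nu}.
\end{equation}

Lemma~\ref{lem:control}(i), \eqref{eq:w} and~\eqref{eq:tau} give $\int\|v\|_{C^1}dt\lesssim\log M$. With~\eqref{eq:psi}, this strictly improves~\eqref{eq:boot}, so all the estimates hold on $[t_0,t_1]$. For large $M$ we may apply Lemma~\ref{lem:control}(ii), in the time variable $t/M^a$, to $\phi$ and $M^a\tau$. It gives
\begin{equation}\label{eq:close}
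\int_{\mathcal I}\Big\|v-\sum_lM^{-a}\bar\tau_l(t/M^a)\,u_l\Big\|_{C^1}dt\le C(m)\,\eta_1
\end{equation}
for $\mathcal I=[M^ab^n,M^ab^{n+1}]$, $0\le n<n_*$, and for $\mathcal I=[t_0,t_1]\setminus[M^a,M^ab^{n_*}]$.

\smallskip\noindent\textbf{Step 3: (The motion stops).} We show that $\rho\approx1$ for all times and that
\begin{equation}\label{eq:late}
\int_{t_1}^\infty\|v\|_{C^1}dt\le1 .
\end{equation}
The support of $\cC_l$ gives $g(t_1)=O(M^{-\infty})$. By~\eqref{eq:e}, \eqref{eq:early}, \eqref{eq:v} and~\eqref{eq:psi},
\[
\|k(t_1)\|_2\la\eps M^{-\nu},\qquad\|k(t_1)\|_\infty\la M^{-10\nu}.
\]
Since $\cK\nabla$ has order less than $-3$, whenever $\rho\approx1$ we have
\begin{equation}\label{eq:crude}
\|\nabla\psi\|_\infty\lesssim\|v\|_{C^2}\lesssim1+\|\nabla W\|_\infty\lesssim M .
\end{equation}
Differentiate the last equation in~\eqref{eq:v} and use $\int_0^{t_1}\|v\|_{C^1}dt\lesssim\log M$. This gives $\|k(t_1)\|_{C^1}\le M^C$, with $C$ independent of $M$. By interpolation there is $\beta\in(0,\nu)$, independent of $M$, such that
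\[
\|k(t_1)\|_B\le M^{-\nu},\qquad B:=B^\beta_{\infty,1}.
\]

Only the frequencies of $k$ near $M$ interact strongly with $W$. Let $k^\natural$ be the sum of the $P_jk$ with $M^{1-2\delta}\le2^j\le M^{1+2\delta}$. We claim that $\cR k=\cR'+\cR''$, where
\begin{equation}\label{eq:split}
\begin{gathered}
\|\cR'\|_{H^s}\la\vt\|k^\natural\|_2+\vt\|Lk\|_\infty,\\
\|\cR''\|_{H^1}\la\vt\|Lk\|_\infty,\qquad\|\cR''\|_{B^{1+\beta}_{\infty,1}}\la M^{1+\beta}\vt\|Lk\|_\infty .
\end{gathered}
\end{equation}
To see this, recall that $\sigma=mk$. Let $\sigma'$ be the sum of the $\Delta_j\sigma$ with $M^{1-\delta}/16\le2^j\le16M^{1+\delta}$, and set $\cR'=-\cK(\sigma'\nabla W)$. Measure the low and high parts of $k-k^\natural$ in $H^n$ and $H^{-n}$, respectively, with $n\ge2a/\delta$. This gives $\|\sigma'\|_2\lesssim\|k^\natural\|_2+\|Lk\|_2$, and~\eqref{eq:R} yields the bound on $\cR'$.

For every other $j$, the product $\Delta_j\sigma\,\nabla W$ has frequencies $\gtrsim\max\{2^j,M^{1-\delta}\}$. Moreover $\|\Delta_j\sigma\|_\infty\lesssim2^{aj}\|Lk\|_\infty$, since $mL^{-1}$ has order $a$. As $\cK$ has order $-a-2$, summing over $j$ gives the bounds on $\cR''$ from $\|\nabla W\|_2\la M\vt$ and $\|\nabla W\|_\infty\la M^2\vt$. This proves~\eqref{eq:split}.

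On an interval $[t_1,t]$, let
\[
X=\sup\|k\|_B,\qquad Y=\int\|Lk\|_B\,dt,\qquad U=\vt\int\|k^\natural\|_2\,dt,
\]
and suppose that $X+Y+U\le M^{-\nu/2}$. Then $\rho\approx1$, so $\|k\|_2\la\eps M^{-\nu}$ by monotonicity of the entropy. Since $H^s\subset B^{1+\beta}_{\infty,1}$ and $M^{1+\beta}\vt\le M^{-10\nu}$, we get from~\eqref{eq:split}
\[
\int\|\cR k\|_{B^{1+\beta}_{\infty,1}}dt\la U+M^{-10\nu}Y,\qquad\int\|v\|_{B^{1+\beta}_{\infty,1}}dt\la M^{-\nu/2}.
\]
Apply~\eqref{eq:d2} to~\eqref{eq:k}, for the $O(\log M)$ blocks of $k^\natural$. Using~\eqref{eq:N}, \eqref{eq:split} and~\eqref{eq:par}, we find
\[
U\la\vt M^a\big(\eps M^{-\nu}+M^{1-s}U+\vt Y\big)\la M^{-\nu}.
\]
Interpolation between $L^\infty$ and $C^1$ gives $\|\zeta\|_B\la M^{1+\beta}\vt$ and $\|v\cdot\nabla\zeta\|_B\la M^{1+\beta}\vt\|v\|_{C^1}$. Since $B$ is an algebra, \eqref{eq:dinf} now gives
\[
X+Y\la M^{-\nu}+U+(X+M^{-10\nu})M^{-\nu/2}\la M^{-\nu}.
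\]
These bounds strictly improve the assumption, so they hold on $[t_1,\infty)$. This proves~\eqref{eq:late}.

\smallskip\noindent\textbf{Step 4: (The entropy survives).} Let $t_*=M^ab^{n_*}\le t_1$. Cut $[t_0,t_*]$ into $2n_*$ intervals at the times $M^ab^{n/2}$, $1\le n<2n_*$. Recall that $u_l\in C^{1,10\nu}$. By~\eqref{eq:close} and Gr\"onwall's lemma, the backward flow maps over these intervals are $C^1$-close to $\Phi^1_{-A}$ and $\Phi^2_{-A}$, alternately. We take $\eta_1$ so small that Lemma~\ref{lem:horse} applies to all of them.

We construct a random curve. At time $t_*$, take a horizontal segment crossing $R$ at a uniformly distributed height. Choose uniformly one of the arcs given by Lemma~\ref{lem:horse} and flow it backward over the last interval, obtaining a vertical graph. Repeat until time $t_0$, where we obtain a horizontal graph. For $t\ge t_0$, let $\Gamma_t(\sx)$ be the position of the particle that starts on this graph with abscissa $\sx$.

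The map $\Gamma_{t_*}$ parametrizes a piece of the original segment, with speed between $(C_*A)^{-2n_*}$ and $(C_*/A)^{2n_*}$ in the coordinates of $R$. Distinct sequences of choices give disjoint pieces, and each sequence has probability at most $(C_*/A)^{2n_*}$. Let $\sx$ be uniform on $[-r,0]$ and independent of the curve. For every $\sx'\in[0,r]$, the point $\Gamma_{t_*}(\sx+\sx')$ then has density $\lesssim C_*^{4n_*}\le M^\delta$ on $\T^2$. The same is true at every time $t\ge t_0$, since the Jacobians are bounded above and below. Moreover $|\partial_\sx\Gamma_t|\lesssim1$ for $t\ge t_0$. By~\eqref{eq:nstar}, \eqref{eq:close} and~\eqref{eq:late}, we have $|\partial_\sx\Gamma_t|\lesssim M^{-\Theta}$ for $t\ge t_*$.

Define the seminorms
\[
[u]_t:=\Big(\mathbb E\,\big|u(\Gamma_t(\sx))-u\big(\Gamma_t(\sx+\tfrac1{2M'})\big)\big|^2\Big)^{1/2}.
\]
The preceding bounds give
\begin{equation}\label{eq:semi}
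[u]_t\la\min\big\{\|u\|_2,\ \|\nabla u\|_2/M'\big\}\quad(t\ge t_0),\qquad[u]_t\lesssim M^{-\Theta}\|\nabla u\|_\infty\quad(t\ge t_1).
\end{equation}
If $u$ depends on time, the change in $[u]_t$ over an interval is at most $\int[D_tu]_t\,dt$.

Let $S=S_{M^{1+\nu}}$ and $k^\sharp=(1-S)k$. Both $(1-S)g_l(0,0)$ and $Sh$ are $O(M^{-\infty})$. Hence $\|k^\sharp(t_0)-h\|_2\la\eps M^{-9\nu}$ by~\eqref{eq:early}. The shift by $1/(2M')$ changes the sign of $h$ on $R$, so $[k^\sharp]_{t_0}\gtrsim\eps M^{-\nu}$. Next,
\[
D_tk^\sharp=-F_1-F_2,\qquad F_1:=(1-S)(Lk+\diver_m\cR k+\cN),\qquad F_2:=[v\cdot\nabla,S]k .
\]
By~\eqref{eq:R}, \eqref{eq:psi}, \eqref{eq:comm} and $a>2$,
\[
\int_{t_0}^{t_1}\|F_1\|_2\,dt\la\eps M^{-a\nu}+M^{1-s}+\eps M^{-10\nu}\la\eps M^{-2\nu},\qquad\frac1{M'}\int_{t_0}^{t_1}\|\nabla F_2\|_2\,dt\la\eps M^{-2\nu}.
\]
Thus~\eqref{eq:semi} gives $[k^\sharp]_{t_1}\gtrsim\eps M^{-\nu}$.

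Write $\rho/m=1+\zeta+Sk+k^\sharp$. The function $\zeta+Sk$ has Lipschitz constant $O(M^2)$, and $\rho\approx1$. Since $M^{2-\Theta}\le M^{-a}$, we obtain $[\log(\rho/m)]_{t_1}\gtrsim\eps M^{-\nu}$. Set $T=M^{a/\kappa}\ge t_1$. By~\eqref{eq:v}, \eqref{eq:crude} and~\eqref{eq:semi}, this seminorm changes on $[t_1,T]$ by at most $CTM^{1-\Theta}=CM^{-a-1}$. Therefore $[k]_T\gtrsim\eps M^{-\nu}$, and so $\eps M^{-\nu}\la\|k(T)\|_2$. Since $\eps\ge M^{10\nu-a/2}$, for large $M$ we conclude from~\eqref{eq:compare} that
\[
\cH(\rho_T|\pi)>M^{-a}=T^{-\kappa}.
\]

\smallskip\noindent\textbf{Step 5: (The new pair is admissible).} Split $u\in\cX$ at frequency $16M^{1+\delta}$ with a smooth radial cutoff. Use $\|u\cdot\nabla W\|_2\la\vt\|u\|_{C^1}$ on the low part and $\|\nabla W\|_\infty\la M^2\vt$ on the high part. This gives
\[
\|u\cdot\nabla W\|_{H^{s-1}}\la(M^{s-1}\vt+M\vt)\|u\|_{H^s}\la M^{-10\nu}\|u\|_{H^s}.
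\]
By Lemma~\ref{lem:linked}(ii), $\pi$ is linked for large $M$.

Now fix $M$, and let $V=W-\log m$. For smooth data and large $n$, the following inequalities hold with constants independent of time:
\begin{gather*}
\frac d{dt}\|\sigma\|_{\dot H^n}^2\lesssim\big(\|\nabla^2\cK\sigma\|_\infty+\|\nabla\cK(\sigma\nabla V)\|_\infty\big)\|\sigma\|_{\dot H^n}^2+I_s,\\
I_s\gtrsim\cH^{1+\frac{s-1}n}\|\sigma\|_{\dot H^n}^{-\frac{2(s-1)}n}.
\end{gather*}
They require no smallness, and are established in~\cite[Lemmas~4.2, 4.3 and the proof of Theorem~2.2]{CCCF}. The case $\mu>0$ is covered by~\cite[Appendix~E]{CCCF}. Both quantities in the parenthesis are obtained from $Lk$ by operators of order at most $0$. They are therefore bounded by $C\|Lk\|_B$, which is integrable in time by Step~3. Since $I_s$ is also integrable, every Sobolev norm of $\sigma$ stays bounded. The second inequality then gives $\cH=O(t^{-n/(s-1)})$ for all large $n$, and interpolation gives admissibility.
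\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
A solution on $\T^2$, extended as a constant in the other variables, solves~\eqref{eq:SVGF} on $\T^d$ with the same entropy and Sobolev norms. So let $d=2$. We may assume that $\eta$ is small enough for the $\eta$-ball around $1$ in $H^\gamma$ to consist of positive functions.

Start from $(V_0,\bar\rho_0)=(0,1)$. Apply Proposition~\ref{prop:step} repeatedly, with $\kappa_n=1/(n+1)$ at step $n\ge1$. We obtain data $(V_n,\bar\rho_n)$ and times $T_n\ge n$ at which the entropy exceeds $T_n^{-\kappa_n}$. By Lemma~\ref{lem:wp}, this strict inequality persists for all data within some distance $r_n>0$ of $(V_n,\bar\rho_n)$ in $H^\alpha\times H^\gamma$.

At step $n$, choose the perturbation smaller than $2^{-n}\min\{\eta,r_1,\dots,r_{n-1}\}$. The data then converge to a pair $(V,\bar\rho)$ that lies within $\eta$ of $(0,1)$ and within $r_n$ of each $(V_n,\bar\rho_n)$. Its solution satisfies $\cH(\rho_{T_n}|\pi)>T_n^{-\kappa_n}$ for all $n$, which implies~\eqref{eq:slow}.
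\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

For $s>\frac d2+1$, all pairs close to uniform in $H^\gamma$ converge faster than $1/t$ when $\gamma>s-1$, while some have no polynomial rate when $\gamma<s-1$. Below the threshold, the spectral decay of the kernel no longer predicts the rate, because the flow can create small scales faster than it damps them. Several questions remain open.
\begin{itemize}
\item \textbf{From slow decay to non-convergence.} Our lower bound holds along a sequence of times. We do not know whether the entropy can have a positive limit, nor what happens at $\gamma=s-1$.
\item \textbf{From constructed to typical data.} The examples are symmetric, and their initial density is correlated with the target at fine scales. They do not describe generic data or the uniform initialization, and they do not decide global convergence for $C^\infty$ targets.
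\item \textbf{From finite order to Gaussian kernels.} The threshold tends to infinity with $s$. This suggests an instability for Gaussian kernels at every finite regularity, but our proof needs $L$ to be elliptic of finite order.
\end{itemize}

\appendix
\section*{Appendix}

\paragraph{Contents of the appendix:}
\begin{itemize}
\item Appendix~\ref{app:aux}: proofs of Lemmas~\ref{lem:wp} and~\ref{lem:damp}.
\item Appendix~\ref{app:stir}: proofs of Lemmas~\ref{lem:linked}, \ref{lem:horse} and~\ref{lem:control}.
\end{itemize}

\section{Auxiliary estimates}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:wp}]
We have $K\in C^2$ and $H^s\subset C^1$. For smooth data, the method of characteristics gives a global smooth solution; see~\cite{LLN} and~\cite[Section~2.2]{CCCF}. By~\eqref{eq:diss},
\[
\int_0^T\|v\|_{C^1}dt\lesssim\big(T\cH(\bar\rho|\pi)\big)^{1/2},
\]
which bounds $\rho$ above and below on $[0,T]$. Also $\|v\|_{H^{\gamma+1}}\lesssim(1+\|V\|_{H^\gamma})\|\rho\|_{H^\gamma}$. The transport estimate
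\[
\frac d{dt}\|\rho\|_{H^\gamma}\lesssim\|\nabla v\|_\infty\|\rho\|_{H^\gamma}+\|\rho\|_\infty\|v\|_{H^{\gamma+1}}
\]
therefore bounds $\|\rho\|_{H^\gamma}$ on $[0,T]$ in terms of the $H^\gamma$-norms of the data.

Consider two solutions with such bounds. Since $K\in C^2$, we have $\|v-v'\|_{C^1}\lesssim\|\rho-\rho'\|_2+\|V-V'\|_{H^1}$. The energy estimate for their difference is
\[
\frac d{dt}\|\rho-\rho'\|_2\lesssim\|v\|_{C^1}\|\rho-\rho'\|_2+\|\rho'\|_{H^1}\|v-v'\|_{C^1}.
\]
This gives uniqueness and $L^2$-stability. Existence and~\eqref{eq:diss} follow by approximation. Continuity in time with values in $H^\gamma$ is the standard property of linear transport by a field in $L^\infty_tH^{\gamma+1}$~\cite[Chapter~3]{BCD}. Continuity of the entropy follows from $L^2$-stability and the pointwise bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
We use two classical facts. First, $\Lambda=L^{-1/a}$ is a positive elliptic pseudodifferential operator of order $1$~\cite{Seeley}. Second, for such an operator and every real $n$, the map $\chi\mapsto\chi(\Lambda)$ is continuous from symbols of order $n$ on $\R$ to pseudodifferential operators of order $n$ and type $(1,0)$; see~\cite{Stri} and~\cite[Chapter~XII]{Taylor}.

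Let $T=\chi_0(2^{-j}\Lambda)$, with $\chi_0$ in a bounded subset of $C_c^\infty(0,\infty)$. Then $2^{jn}T$ has order $n$ uniformly in $j$, for every real $n$. Applied to $P_j$, this shows that $P_j\Delta_{j'}$ and $\Delta_{j'}P_j$ have norm $O(2^{-n|j-j'|})$ on each $L^q$, for all $n$. The two families of blocks therefore define the same Besov norms. It also shows that the kernel of $T$ satisfies
\begin{equation}\label{eq:kernel}
\big|\nabla^n_{x,y}(\nabla_x+\nabla_y)^{n'}T(x,y)\big|\lesssim2^{jn}\Omega_j(x-y),\qquad\Omega_j(z):=2^{2j}(1+2^j|z|)^{-5}.
\end{equation}
Indeed, $\nabla_x+\nabla_y$ differentiates only the spatial variable of the symbol.

The commutator $[v\cdot\nabla,T]$ has kernel
\[
v(x)\cdot(\nabla_x+\nabla_y)T+(v(y)-v(x))\cdot\nabla_yT+T\diver v(y).
\]
By~\eqref{eq:kernel}, this is bounded by $C\|v\|_{C^1}(1+2^j|x-y|)\Omega_j(x-y)$. Its $x$-gradient involves only first derivatives of $v$, and obeys the same bound multiplied by $2^j$. Summing over $2^j\le N$ proves~\eqref{eq:comm}. Since $L1=1$, the commutator annihilates constants. Hence, for $q\in\{2,\infty\}$,
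\[
\|[v\cdot\nabla,T]k\|_q\lesssim\|v\|_{C^1}\,o_{j,q}(k),\qquad o_{j,q}(k):=\int(1+2^j|z|)\Omega_j(z)\|k(\cdot+z)-k\|_q\,dz .
\]

Now take $T_t=e^{-tL}P_j$. All these bounds hold for $T_t$ with the additional factor $e^{-ct2^{-aj}}$. Inserting a slightly wider cutoff also gives $\|T_tF\|_q\lesssim e^{-ct2^{-aj}}\|P_jF\|_q$. If $X$ is the flow of $v$, then
\[
\frac d{du}\big((T_{t-u}k_u)\circ X_u\big)=\big(T_{t-u}F_u+[v_u\cdot\nabla,T_{t-u}]k_u\big)\circ X_u .
\]
Integrating, and using the bounds on the Jacobians, we get
\[
\|P_jk_t\|_q\lesssim e^{-c(t-t')2^{-aj}}\|P_jk_{t'}\|_q+\int_{t'}^te^{-c(t-u)2^{-aj}}\big(\|P_jF_u\|_q+\|v_u\|_{C^1}o_{j,q}(k_u)\big)du .
\]
Take the supremum and the integral in $t$. Estimate~\eqref{eq:d2} follows from $o_{j,2}(k)\lesssim\|k\|_2$. Estimate~\eqref{eq:dinf} follows from $\|P_jLk\|_\infty\lesssim2^{-aj}\|P_jk\|_\infty$ and from $\sum_j2^{j\beta}o_{j,\infty}(k)\lesssim\|k\|_B$, which is the characterization of $B$ by finite differences.
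\end{proof}

\section{Geometry and control of the vortices}\label{app:stir}

\begin{proof}[Proof of Lemma~\ref{lem:linked}]
(i) For $m=1$ we have $u_l=-\frac12J\nabla K(\cdot-p_l)$. Let $\mathsf h_t$ be the heat kernel of $\T$. Then
\[
\nabla K(x)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\mu t}\,\nabla\big(\mathsf h_t(x_1)\mathsf h_t(x_2)\big)dt .
\]
With $\mathsf q=e^{-4\pi^2t}$, Jacobi's triple product reads
\[
\mathsf h_t(x)=\prod_{n\ge1}(1-\mathsf q^{2n})\big(1+2\mathsf q^{2n-1}\cos2\pi x+\mathsf q^{4n-2}\big).
\]
It shows that $\mathsf h_t'<0$ on $(0,\frac12)$ and $\mathsf h_t''(0)<0$. It also shows that
$\mathsf h_t(\frac12)\mathsf h_t(0)=\prod_n(1-\mathsf q^{2n})^2(1-\mathsf q^{4n-2})^2$ is strictly increasing in $t$.

Consequently the only critical points of $K$ are the four half-periods. At $z_0=(\frac12,0)$ we have $\partial_2^2K<0$ and, by the heat equation, $\Delta K>0$. The Hessian of $K$ at $z_0$ is thus $\operatorname{diag}(b_1,-b_2)$, with $b_1>b_2>0$. By symmetry, $K(\cdot-p_2)$ has the same value at $z_0$, and Hessian $\operatorname{diag}(-b_2,b_1)$.

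Near $z_0$, both functions are smooth and even in each coordinate of $y=x-z_0$. They are therefore smooth functions of $(y_1^2,y_2^2)$, with Jacobian matrix
\[
\frac12\begin{pmatrix}b_1&-b_2\\-b_2&b_1\end{pmatrix}
\]
at the origin. The inverse of this matrix has positive entries. Hence, for all small $e_1,e_2>0$, the level curves $K=K(z_0)+e_1$ and $K(\cdot-p_2)=K(z_0)+e_2$ cross transversally at a point near $z_0$ with $y_1,y_2>0$.

These levels are regular, so the curves lie on periodic orbits of $u_1$ and $u_2$. Each period is a $C^1$ function of $e_l$. It tends to infinity as $e_l\to0$, since the orbit approaches the stagnation point $z_0$ and also leaves a fixed neighborhood of it. Each family thus contains twisting orbits with arbitrarily small $e_l$.

(ii) Let $m'$ be the new density, so that $\diver_{m'}u=\diver_mu-u\cdot\nabla W$. View both operators as maps from $\cX$ to the symmetric $H^{s-1}$ functions modulo constants. Their kernels are still $\cX_{m'}$ and $\cX_m$, because a constant weighted divergence must vanish. The operator $D=\diver_m$ is onto, with right inverse $QL^{-1}$. The projection $1-D^*(DD^*)^{-1}D$ onto its kernel therefore varies continuously under small perturbations of $D$. So the vortices of $m'$ are close to those of $m$ in $\cX$, and their stream functions are close in $C^1$.

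Take thin annuli around the two twisting orbits of $m$, such that every orbit of the first crosses every orbit of the second transversally. On slightly smaller ranges of levels, the perturbed level curves are $C^1$-close to the original ones, so they still cross transversally. Their periods $\oint m'/|\nabla\Psi_l'|$ are close to the original periods, and hence are not constant. Each perturbed family thus contains a twisting orbit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horse}]
Let $I$ be an affine function of $\Psi_1$ with $I(z)=0$ and $dI=d\sy$ at $z$. An annulus around the orbit of $z$ has $C^1$ coordinates $(\theta,I)\in\T\times(-I_0,I_0)$, with $\theta(z)=0$, in which
\[
\Phi^1_{-A}(\theta,I)=(\theta-A\Omega(I),I),\qquad\Omega\in C^1,\quad\Omega'(0)\ne0 .
\]
Let $r$ be small, and consider the part $|\sy|\le r/4$ of any vertical graph. Along it, $dI/d\sy\in[\frac12,2]$ and $d\theta/d\sy=O(1)$. The range of $I$ contains $[-r/8,r/8]$ and is contained in $[-r/3,r/3]$.

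Along the image under $\Phi^1_{-A}$, the coordinate $I$ is unchanged, while the angle is monotone with derivative of modulus comparable to $A$. The image therefore makes at least $crA$ complete turns, and its tangent direction is within $O(1/A)$ of $\pm u_1$. At each turn it crosses from $\sx=-2r$ to $\sx=2r$, or in the reverse direction. During this crossing, $|\sy|\le r/2$, the slope is at most $\frac12$, and $\sx$ changes at a rate comparable to $A$.

These bounds are uniform over vertical graphs. If $F$ is sufficiently $C^1$-close to $\Phi^1_{-A}$, each of these arcs therefore has a unique subarc that $F$ maps onto a horizontal graph, with the required derivative bounds. Label the turns by the integer value of the lifted angle. One can use the same $\lceil A/C_*\rceil$ labels for all vertical graphs, which gives continuity. The argument for $u_2$ is the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
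Let $\bar\phi(t)=G\int_0^t\bar\tau$, and define
\[
\bar Z_l(t):=e^{4i\bar\phi_l(t)}\big(t^{-1}+i\bar\tau_l(t)\big)\mathbf 1_{[1,b^{n_*})}(t)=\sum_{n=0}^{n_*-1}e^{4in\bar\phi_l(b)}b^{-n}\bar z_l(t/b^n),
\]
where $\bar z_l=\bar Z_l\mathbf 1_{[1,b)}$ does not depend on $n_*$.

The functions $z(t)=\int e^{-\lambda t}c(\lambda)\,d\lambda/\lambda$, with $c\in C_c^\infty(0,\infty)$, are dense in $L^1((1+|\log t|)dt)$. Indeed, an element of the dual that annihilates them has zero Laplace transform. Given $\eta_2>0$, choose such a function $z_l$ within $\eta_2$ of $\bar z_l$, with density $c_l$. Set
\[
\cC_l(\lambda):=\sum_{n=0}^{n_*-1}e^{4in\bar\phi_l(b)}b^{-n}c_l(b^n\lambda),\qquad\text{so that}\qquad Z_l(t)=\sum_{n=0}^{n_*-1}e^{4in\bar\phi_l(b)}b^{-n}z_l(t/b^n).
\]
Property (i) follows directly. Summing the dilated errors shows that $|Z_l-\bar Z_l|$ has integral at most $C\eta_2$ on each $[b^n,b^{n+1}]$. Thanks to the logarithmic weight, the same holds on $(0,1)$ and on $(b^{n_*},\infty)$. Here and below, $c$ and $C$ depend only on $G,A,b$.

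Let $\phi,\tau$ be as in (ii), and put $y=\phi-\bar\phi$. Write $\mathrm{err}$ for any function whose modulus has integral at most $C\eta_2$ on each of the intervals just listed. Outside $[1,b^{n_*}]$ we have $\tau=\mathrm{err}$ and $\dot y=\mathrm{err}$, so $|y(1)|\le C\eta_2$. Inside,
\[
\tau_l=\bar\tau_l\cos4y_l-t^{-1}\sin4y_l+\mathrm{err},\qquad\dot y=-\frac4tGy+O\Big(\frac{|y|^2}t\Big)+\mathrm{err}.
\]
Since $G$ is positive definite, $\frac d{dt}|y|\le-c|y|/t+|\mathrm{err}|$ while $|y|$ is small. For small $\eta_2$, summing a geometric series gives $|y|\le C\eta_2$ throughout, uniformly in $n_*$. Hence $\tau-\bar\tau=\mathrm{err}$, and it remains to choose $\eta_2\le\eta_1/C$.
\end{proof}

\end{document}
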